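\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\mathrm{d}}

\title{A sharp integral test for the local convergence\\ of evolution strategies on rugged functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
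\maketitle

\begin{abstract}
Evolution strategies are valued for their ability to ignore small local minima. Gissler recently proved the local linear convergence of the step-size adaptive $(\mu/\mu_w,\lambda)$-ES without cumulation, for suitable hyperparameters, at minima where the Hessian is Lipschitz and positive definite. We determine how far the objective may deviate from its quadratic model before convergence is lost. We assume that the algorithm converges linearly on the model and that its step size increases on linear functions. Consider all functions whose relative deviation from the model at distance $r$ from the minimum is at most a nondecreasing function $\omega(r)$. Started with a small step size and within one step size of the minimum, the algorithm converges to it with high probability on all these functions if and only if
\[
\int_0^1\omega(r)^{\kappa}\,\frac{\dd r}{r}<\infty .
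\]
Here $\kappa>0$ solves $\E[\Gamma^{-\kappa}]=1$, where $\Gamma$ is the step-size change on a linear function. When the integral is finite, convergence is linear at the rate of the model. When it is infinite, we construct a function on which the probability of converging to the global minimum is zero from every initial condition. In particular, a nondegenerate second-order Taylor expansion does not ensure local convergence, even for a function with a H\"older gradient.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f\colon\R^d\to\R$ be a function to be minimized from its values alone. A common reason to do without derivatives is that $f$ is rugged: a simple trend is overlaid with small oscillations, which create spurious local minima. Methods such as implicit filtering \cite{GK95} step over these oscillations by following a prescribed sequence of scales.

Evolution Strategies (ES) choose their scale themselves. They rank Gaussian samples and use the best ones to update both the mean and the step size of the sampling distribution. Their convergence theory has mostly dealt with unimodal objectives. The elitist $(1+1)$-ES converges linearly on smooth strongly convex functions \cite{AAGM22,MFSA24} and under the Polyak--\L ojasiewicz condition \cite{He26}. For ES with recombination, the stability of a normalized Markov chain yields an asymptotic linear rate on smooth scaling-invariant functions \cite{AH16,TAH23}.

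Gissler \cite{Gis26} extended the latter approach to multimodal functions. Near a local minimum with a Lipschitz and positive definite Hessian, he shows that, with high probability and after an initial phase, the algorithm makes exactly the same steps as on the quadratic model of $f$. His hypothesis allows any behaviour away from the minimum, but excludes ruggedness near it. How close to its quadratic model must $f$ really be?

\paragraph{Contributions}
We give an exact answer for the algorithm of \cite{Gis26}. Throughout, we assume that its step size increases on linear functions and that its convergence rate $\CR$ on the model $q(x)=x^\top Hx$ is positive. This includes all hyperparameters covered by \cite{Gis26}. For a nondecreasing $\omega$, consider the measurable functions such that
\begin{equation}\label{eq:class}
\abs{f(x)-q(x)}\le\omega(\abs x)\abs x^2\qquad\text{for }\abs x\le1 .
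\end{equation}
They may have infinitely many local minima accumulating at $0$. A Lipschitz Hessian gives \eqref{eq:class} with $\omega(r)=O(r)$.

Our main result, Theorem~\ref{thm:test}, states that local convergence on this class is decided by the integral $\int_0^1\omega(r)^\kappa\,\dd r/r$. The exponent $\kappa$ depends only on how the algorithm behaves on \emph{linear} functions.
\begin{itemize}
\item If the integral is finite, then on every function \eqref{eq:class} the algorithm converges to $0$ at the rate $\CR$, with a probability tending to one when the initial mean and step size satisfy $\abs{m_0}\le\sigma_0\to0$.
\item If it is infinite, there is a continuously differentiable function \eqref{eq:class}, with unique global minimizer $0$, on which the mean almost surely does not converge to $0$, whatever the initial condition.
\end{itemize}
The two bounds behind this test are quantitative. For $\omega(r)=\log^{-a}(e/r)$ and $\abs{m_0}\le\sigma_0\le1$, the worst-case probability of failure is one if $a\kappa\le1$, and is of exact order $\log^{1-a\kappa}(e/\sigma_0)$ otherwise (Corollary~\ref{cor:log}). For a constant relative error $\varepsilon\to0$ and a fixed small $\sigma_0\ge\abs{m_0}$, the number of digits gained in the worst case is of order $\varepsilon^{-\kappa}$ (Theorem~\ref{thm:const}). When the better half of a large population is recombined with equal weights, $\kappa$ is comparable to the product of the damping and the population size, uniformly in $d\ge2$ (Proposition~\ref{prop:kappa}).

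These results also show how much smoothness the theorem of \cite{Gis26} needs. Its conclusion still holds under the sole condition $\nabla f(x)=\nabla q(x)+o(\abs x)$ (Theorem~\ref{thm:grad}). It is false under the condition $f(x)=q(x)+o(\abs x^2)$, even if $\nabla f$ is locally H\"older continuous of every order less than one (Corollary~\ref{cor:peano}).

The heuristic is the following. Oscillations of relative size $\omega$ affect the ranking appreciably only when $\sigma_t\lesssim\omega\abs{m_t}$. Between this scale and its usual scale $\sigma_t\approx\abs{m_t}$, the algorithm sees an almost linear function, and $\log\sigma_t$ is almost a random walk with positive drift. Such a walk falls by $\log(1/\omega)$ with probability of order $\omega^\kappa$, after which a small local minimum can capture the algorithm. The risk is taken again each time the distance to the optimum is halved, and the integral adds up these risks. To make this rigorous at the critical exponent, we correct the approximate martingale $\sigma_t^{-\kappa}$ by one slightly smaller and one slightly larger power. One choice of signs gives the upper bound, and the opposite choice gives the lower bound.

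\paragraph{Related works on rugged and perturbed objectives}
The closest result is \cite[Theorems 2.3 and 6.7]{Gis26}. We borrow from that paper the comparison of the ranking by $f$ with the rankings by a quadratic and by a linear function, and the use of small exponential moments of $\log\sigma_t$. Cauwet \cite{Cau14} transferred linear convergence to noisy spheres whose relative noise decays like a power of the distance. Both works sum the probabilities of a wrong ranking over all iterations. We do not need these probabilities to be summable. We use instead the Poisson equation, a classical tool of stochastic approximation \cite{BMP90}. For a deterministic continuous-time model of ES, local convergence on $C^2$ functions was proven in \cite{AAH12}.

Premature convergence of elitist ES is known from the examples of Rudolph \cite{Rud01} and Glasmachers \cite{Gla20}. The benefit of large populations on the Rastrigin function is studied through approximate models in \cite{OB23,SB23}. The step size on linear functions is analyzed in \cite{CAH12}, and its small negative moments enter the drift condition of \cite{TAH23}. Our $\kappa$ is a Cram\'er exponent, of the kind that governs the tails of random recursions \cite{Kes73,Gol91} and of asymptotically homogeneous chains \cite{Kor04}. We are not aware of an earlier necessary and sufficient condition on the amplitude of the ruggedness that an ES tolerates near an optimum.

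\paragraph{Scope and limitations}
As in \cite{Gis26}, the algorithm has neither cumulation nor covariance matrix adaptation. The test concerns the worst case over the class \eqref{eq:class}, and does not classify individual functions. The exponent $\kappa$ is exact, but the other constants are not optimized.

\paragraph{Organization of the paper}
The results are stated in Section~\ref{sec:results}. Section~\ref{sec:onestep} collects estimates used on both sides of the test. The convergence statements are proven in Section~\ref{sec:upper}, the counterexamples are built in Section~\ref{sec:lower}, and $\kappa$ is estimated in Section~\ref{sec:kappa}.

\paragraph{Notation}
We write $\abs\cdot$ for the Euclidean norm, $\norm\cdot$ for the operator norm and $B(x,r)$ for the closed ball. Conditional expectation given the samples of the first $t$ iterations is denoted by $\E_t$. The positive constants $c$ and $C$ may change from line to line. Unless a subscript indicates otherwise, they depend only on $d$, $H$ and the hyperparameters, and never on $f$, $\omega$ or the initial condition. All objective functions are measurable.

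\section{Local convergence of the $(\mu/\mu_w,\lambda)$-ES on rugged functions}\label{sec:results}

\subsection{Description of the algorithm}

The hyperparameters are integers $\lambda\ge2$ and $1\le\mu\le\lambda$, positive weights $w=(w_1,\dots,w_\mu)$ with sum one, a learning rate $c_m>0$ and a damping $d_\sigma>0$. From the state $(m_t,\sigma_t)\in\R^d\times(0,\infty)$, the algorithm draws independent vectors $U^1_{t+1},\dots,U^\lambda_{t+1}\sim\mathcal N(0,I_d)$. It lists them as $U^{1:\lambda}_{t+1},\dots,U^{\lambda:\lambda}_{t+1}$ by increasing value of $f(m_t+\sigma_tU^i_{t+1})$, using the index in case of a tie, and sets
\begin{equation}\label{eq:es}
Y_{t+1}=\sum_{i=1}^\mu w_iU^{i:\lambda}_{t+1},\qquad m_{t+1}=m_t+c_m\sigma_tY_{t+1},\qquad\sigma_{t+1}=\sigma_t\Gamma(Y_{t+1}),
\end{equation}
where
\[
\Gamma(y)=\exp\Big(\frac1{2d_\sigma}\Big(\frac{\abs y^2}{d\abs w^2}-1\Big)\Big).
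\]
The algorithm commutes with translations and dilations, and is unaffected by increasing transformations of $f$. We therefore place the minimum at $0$, with value $0$, and fix $q(x)=x^\top Hx$ with $H$ symmetric positive definite. We set
\[
z_t=m_t/\sigma_t,\qquad\rho_t=\sigma_t+\abs{m_t},\qquad N_t=\rho_t/\sigma_t=1+\abs{z_t}.
\]
Thus $\rho_t$ is the scale of the distance from the samples to the minimum, and $N_t$ is large when the step size is small compared with that distance.

\subsection{Behaviour on linear and quadratic functions}

Let $\mathcal N_{1:\lambda}\le\dots\le\mathcal N_{\lambda:\lambda}$ be an ordered sample of $\lambda$ independent standard normal variables, and let $S=\abs w^{-1}\sum_{i\le\mu}w_i\mathcal N_{i:\lambda}$. On a nonconstant linear function, selection acts on one coordinate only. The step $Y_{\rm lin}$ is thus such that $\abs{Y_{\rm lin}}^2/\abs w^2$ has the law of $S^2$ plus an independent $\chi^2_{d-1}$ variable. For $\beta\ge0$, define
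\begin{equation}\label{eq:phi}
\phi(\beta):=\E\big[\Gamma(Y_{\rm lin})^{-\beta}\big]
=e^{\beta/(2d_\sigma)}\Big(1+\frac\beta{dd_\sigma}\Big)^{-(d-1)/2}\,\E\exp\Big(-\frac{\beta S^2}{2dd_\sigma}\Big).
\end{equation}

\begin{assumption}\label{ass:lin}
The step size increases on linear functions: $\E\log\Gamma(Y_{\rm lin})>0$, or equivalently $\E[S^2]>1$.
\end{assumption}

The function $\phi$ is finite and strictly convex, with $\phi(0)=1$. It tends to infinity because $\Prob(\Gamma(Y_{\rm lin})<1)>0$, and \ref{ass:lin} means that $\phi'(0)<0$. Hence there is a unique $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\phi(\kappa)=1,
\end{equation}
and $\phi<1$ on $(0,\kappa)$ while $\phi>1$ on $(\kappa,\infty)$. By \eqref{eq:phi}, $\kappa$ is proportional to $d_\sigma$ and depends neither on $c_m$ nor on $H$.

\begin{proposition}\label{prop:kappa}
Assume \ref{ass:lin} and $d\ge2$, and let $c_{\rm lin}=-\sum_{i\le\mu}w_i\E[\mathcal N_{i:\lambda}]$. Then
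\[
d_\sigma\Big(\frac{c_{\rm lin}^2}{\abs w^2}-1\Big)\le\kappa\le4d_\sigma\lambda c_{\rm lin}^2 .
\]
\end{proposition}

For equal weights and $\mu=\lfloor\lambda/2\rfloor$, we have $c_{\rm lin}^2\to2/\pi$ as $\lambda\to\infty$. The ratio $\kappa/(d_\sigma\lambda)$ then lies between $1/\pi-o(1)$ and $8/\pi+o(1)$.

On $q$, the process $\{z_t\}$ is a Markov chain. Let $P$ be its kernel and let $\gamma(z)=\E[\log\Gamma(Y_1)\mid z_0=z]$, which is a bounded function. The next statement combines the drift and irreducibility results of \cite{TAH23}, collected in \cite[Proposition 2.1]{Gis26}, with \cite[Theorem 15.0.1]{MT09}.

\begin{proposition}[\cite{TAH23}]\label{prop:TAH}
Assume \ref{ass:lin}. The kernel $P$ has a unique invariant probability $\pi_0$. There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$, some $C_\alpha<\infty$ and $\varrho_\alpha\in(0,1)$ satisfy
\[
\abs{P^t\gamma(z)-\pi_0(\gamma)}\le C_\alpha\varrho_\alpha^t(1+\abs z)^\alpha\qquad\text{for all }z\in\R^d,\ t\ge0 .
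\]
\end{proposition}

\subsection{Assumptions and main results}

\begin{assumption}\label{ass:CR}
The convergence rate on the model is positive: $\CR:=-\pi_0(\gamma)>0$.
\end{assumption}

By \cite[Theorem 2.2]{Gis26}, \ref{ass:CR} follows from \ref{ass:lin} when the weights are nonincreasing, $\mu\le\lambda/2$, $c_m$ is small enough and $c_md_\sigma$ is large enough.

A \emph{modulus} is a nondecreasing function $\omega\colon[0,1]\to[0,1]$. We denote by $\Ccal_\omega$ the class of functions satisfying \eqref{eq:class}, and we set
\[
I_\omega(s)=\int_0^s\omega(r)^\kappa\,\frac{\dd r}r,\qquad
\Ecal=\Big\{\lim_{t\to\infty}\frac1t\log\abs{m_t}=\lim_{t\to\infty}\frac1t\log\sigma_t=-\CR\Big\}.
\]

\begin{theorem}[Integral test]\label{thm:test}
Assume \ref{ass:lin} and \ref{ass:CR}. There are $\theta,c,C>0$ such that the following holds for every modulus $\omega$.
\begin{enumerate}
\item[(i)] If $I_\omega(1)<\infty$, then for all $f\in\Ccal_\omega$, $m_0\in\R^d$ and $\sigma_0\le1$,
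\[
\Prob(\Ecal^c)\le C\Big(1+\frac{\abs{m_0}}{\sigma_0}\Big)^\kappa\big(\sigma_0^\theta+I_\omega(\sigma_0^\theta)\big).
\]
\item[(ii)] If $\omega>0$ on $(0,1]$, there is $f_\omega\in\Ccal_\omega$, depending only on $H$ and $\omega$, which is $C^1$ on $\R^d$, is $C^\infty$ outside $0$ and satisfies $f_\omega\ge q/2$, and on which, for every initial condition,
\[
\Prob(m_t\to0)\le\exp\big(-c\,I_\omega(\min(\rho_0,1)/4)\big).
\]
In particular, if $I_\omega(1)=\infty$, then $\Prob(m_t\to0)=0$ for every initial condition.
\end{enumerate}
\end{theorem}

Computing the integral for a logarithmic modulus gives matching bounds.

\begin{corollary}\label{cor:log}
Assume \ref{ass:lin} and \ref{ass:CR}. Let $\omega(r)=\log^{-a}(e/r)$ with $a>0$, and let $\abs{m_0}\le\sigma_0\le1$. If $a\kappa\le1$, then $\sup_{f\in\Ccal_\omega}\Prob(\Ecal^c)=1$. If $a\kappa>1$, then
\[
c_a\log^{1-a\kappa}(e/\sigma_0)\le\sup_{f\in\Ccal_\omega}\Prob(\Ecal^c)\le C_a\log^{1-a\kappa}(e/\sigma_0).
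\]
\end{corollary}

A modulus that decays more slowly defeats all admissible hyperparameters at once.

\begin{corollary}\label{cor:peano}
For every $H$, there is a function $f$ with unique global minimizer $0$ and the following properties. It is $C^\infty$ outside $0$, its gradient is locally H\"older continuous on $\R^d$ of every order less than one, and $f(x)=q(x)+o(\abs x^2)$ as $x\to0$. For all hyperparameters satisfying \ref{ass:lin} and \ref{ass:CR}, and for every initial condition, $\Prob(m_t\to0)=0$.
\end{corollary}

When the relative error does not decay, the same exponent gives the attainable accuracy.

\begin{theorem}[Constant relative error]\label{thm:const}
Assume \ref{ass:lin} and \ref{ass:CR}. There are $\theta,c,C>0$ such that the following holds for $\omega\equiv\varepsilon\in(0,1]$, $\abs{m_0}\le\sigma_0\le1$ and every integer $n\ge1$.
\begin{enumerate}
\item[(i)] On every $f\in\Ccal_\omega$, we have $\Prob(\rho_t\le e^{-ct}\text{ for all }t\le n)\ge1-C(\sigma_0^\theta+n\varepsilon^\kappa)$.
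\item[(ii)] On $f_\omega$, we have $\Prob(\inf_t\rho_t<\sigma_0e^{-n})\le C\exp(-cn\varepsilon^\kappa)$.
\end{enumerate}
\end{theorem}

For a fixed small $\sigma_0$ and $\varepsilon\to0$, the worst-case median of $-\log\inf_t\rho_t$ is therefore of order $\varepsilon^{-\kappa}$. Finally, no integral condition is needed when the gradient is controlled.

\begin{theorem}\label{thm:grad}
Assume \ref{ass:lin} and \ref{ass:CR}. Let $f$ be differentiable near $0$, with $\nabla f(x)=2Hx+o(\abs x)$. Then $\Prob(\Ecal)\to1$ as $\abs{m_0}+\sigma_0\to0$.
\end{theorem}

Assumptions \ref{ass:lin} and \ref{ass:CR} are in force in Sections~\ref{sec:onestep} to~\ref{sec:lower}.

\section{Comparison with quadratic and linear functions}\label{sec:onestep}

Let $b=1+\sup_y(1+c_m\abs y)/\Gamma(y)$, which is finite and larger than $2$. Whatever the ranking, \eqref{eq:es} gives $\sigma_t+\abs{m_{t+1}-m_t}\le(b-1)\sigma_{t+1}$ and
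\begin{equation}\label{eq:b}
\begin{gathered}
\sigma_{t+1}\ge\sigma_t/b,\qquad\rho_t\le\abs{m_{t+1}}+b\sigma_{t+1}\le b\rho_{t+1},\qquad\abs{\rho_{t+1}-\rho_t}\le b\sigma_{t+1},\\
N_{t+1}\le bN_t,\qquad\abs{N_{t+1}-N_t/\Gamma(Y_{t+1})}\le b .
\end{gathered}
\end{equation}
Moreover $\abs{Y_{t+1}}\le\max_i\abs{U^i_{t+1}}$. Hence $\abs{\log\Gamma(Y_{t+1})}\le\ell_{t+1}:=C(1+\max_i\abs{U^i_{t+1}}^2)$, where $\ell_{t+1}$ is independent of the past and has an exponential moment.

\subsection{Probability of a wrong ranking}

Let $p_t$ be the probability, given the past, that $f$ and $q$ rank the candidates $m_t+\sigma_tU^i_{t+1}$ differently.

\begin{lemma}\label{lem:rank}
Let $L\ge1$ and $\delta\ge0$. If the oscillation of $f-q$ on $B(m_t,L\sigma_t)$ is at most $\delta\sigma_t\rho_t$, then $p_t\le C(\delta^{1/2}+L^{-1})$.
\end{lemma}

\begin{proof}
We drop the time index. With probability at least $1-C/L$, all candidates lie in the ball. If the rankings then differ, some pair $i\ne j$ satisfies $\abs Q\le\delta N$, where
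\[
Q=q(z+U^i)-q(z+U^j)=(U^i-U^j)^\top H(2z+U^i+U^j).
\]
The vectors $U^i-U^j$ and $X=2z+U^i+U^j$ are independent. Given $X$, the variable $Q$ is centred normal with variance $2\abs{HX}^2$. Therefore
\[
\Prob(\abs Q\le\delta N)\le\E\min(1,C\delta N/\abs X)\le C(\delta N)^{1/2}\,\E\abs X^{-1/2}.
\]
The coordinate of $X$ along $z$, or any coordinate if $z=0$, is normal with mean $2\abs z$ and variance $2$. This gives $\E\abs X^{-1/2}\le CN^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:class}
Let $\omega$ be a modulus, let $\bar\omega(r)=\omega(\sqrt r)+r$, and suppose that $\rho_t\le1$.
\begin{enumerate}
\item[(i)] If $f\in\Ccal_\omega$, then $p_t\le C(N_t\bar\omega(\rho_t))^{1/4}$.
\item[(ii)] If $f$ is differentiable on $B(0,1)$ and $\abs{\nabla f(x)-2Hx}\le\omega(\abs x)\abs x$ there, then $p_t\le C\bar\omega(\rho_t)^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $L=(N_t\bar\omega(\rho_t))^{-1/4}$ in case (i) and $L=\bar\omega(\rho_t)^{-1/4}$ in case (ii). The claim is $p_t\le C/L$, so we may assume $L\ge1$. As $L\le\rho_t^{-1/4}$, every $x\in B(m_t,L\sigma_t)$ satisfies $\abs x\le L\rho_t\le\sqrt{\rho_t}$. The oscillation of $f-q$ on this ball is at most $2\bar\omega(\rho_t)L^2\rho_t^2$ in case (i), and at most $2\bar\omega(\rho_t)L^2\sigma_t\rho_t$ in case (ii). In both cases Lemma~\ref{lem:rank} applies with $\delta=2L^{-2}$.
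\end{proof}

\subsection{Moments of one step}

\begin{lemma}\label{lem:moment}
For every objective function and every $\beta>0$,
\[
\big|\E_t[(\sigma_t/\sigma_{t+1})^\beta]-\phi(\beta)\big|+\big|\E_t[(N_{t+1}/N_t)^\beta]-\phi(\beta)\big|\le C_\beta\big(p_t+N_t^{-\min(\beta,1/4)}\big).
\]
Consequently, for $\beta\in(0,\kappa)$ there are $c_\beta\in(0,1)$ and $C_\beta<\infty$ such that
\begin{equation}\label{eq:drift}
\E_t[N_{t+1}^\beta]\le(1-c_\beta)N_t^\beta+C_\beta\ind_{\{N_t<C_\beta\}}\qquad\text{on }\{p_t\le c_\beta\}.
\end{equation}
\end{lemma}

\begin{proof}
Both ratios lie in $[0,b]$, so the case $m_t=0$ is trivial. Otherwise, consider the linear function $l(x)=2m_t^\top Hx$. Since $l(x)-q(x)=q(m_t)-q(x-m_t)$, Lemma~\ref{lem:rank} applies to $l$ with $L=N_t^{1/4}$ and $\delta=\norm HN_t^{-1/2}$. The rankings by $f$ and $l$ thus agree outside an event of conditional probability at most $p_t+CN_t^{-1/4}$. This bounds the first term. By \eqref{eq:b}, the two ratios differ by at most $b/N_t$, and $x\mapsto x^\beta$ is H\"older continuous of order $\min(\beta,1)$ on $[0,b]$. This bounds the second term. Finally, \eqref{eq:drift} follows from $\phi(\beta)<1$ and $N_{t+1}\le bN_t$.
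\end{proof}

At the critical exponent we will use Lemma~\ref{lem:moment} with $\beta\in\{\kappa-\eta,\kappa,\kappa+\eta\}$, where
\begin{equation}\label{eq:eta}
\eta=\min(1/4,\kappa/2),\qquad c_1=\tfrac12\min\big(1-\phi(\kappa-\eta),\ \phi(\kappa+\eta)-1\big)>0 .
\end{equation}
For these three exponents, the error is at most $C(p_t+N_t^{-\eta})$.

\subsection{Recovery from a small step size}

As long as the rankings are reliable, a step size that is too small recovers before the mean has moved much.

\begin{lemma}\label{lem:recover}
For every $s\in(0,1)$ there is $R_s<\infty$ such that the following holds for every objective function. Let $\tau$ be a stopping time with $N_t\ge R_s$ and $p_t\le1/R_s$ on $\{t<\tau\}$. Then $\tau<\infty$ almost surely and, with probability at least $1-s$,
\[
\sum_{t<\tau}\big(\abs{m_{t+1}-m_t}+\sigma_{t+1}\big)\le s\rho_0 .
\]
\end{lemma}

\begin{proof}
Fix $0<\beta<\min(\kappa,1/2)$ with $\E e^{2\beta\ell_1}<\infty$. If $R_s$ is large, \eqref{eq:drift} gives $\E_t[N_{t+1}^\beta]\le(1-c_\beta)N_t^\beta$ on $\{t<\tau\}$, whence $\Prob(\tau>t)\le(1-c_\beta)^tN_0^\beta\to0$. By Jensen's inequality, we also have $\E_t[N_{t+1}^{-\beta}]\ge(1+c_\beta)N_t^{-\beta}$ on $\{t<\tau\}$. Since $N_t^{-\beta}\le1$, summation yields $\E\sum_{t<\tau}N_t^{-\beta}\le1/c_\beta$.

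Let $D=\sum_{t<\tau}b\sigma_{t+1}/\rho_t=\sum_{t<\tau}b\Gamma(Y_{t+1})/N_t$. As $2\beta\le1$,
\[
\E[D^{2\beta}]\le C\,\E\sum_{t<\tau}N_t^{-2\beta}\le CR_s^{-\beta}.
\]
For $R_s$ large, we thus have $D\le s/2$ with probability at least $1-s$. On this event, \eqref{eq:b} gives $\rho_t\le e^D\rho_0\le2\rho_0$ for $t\le\tau$. The sum in the statement is then at most $\sum_{t<\tau}b\sigma_{t+1}\le2\rho_0D\le s\rho_0$.
\end{proof}

\section{Proof of the convergence results}\label{sec:upper}

We first show that the algorithm contracts as long as $p_t$ is small. We then bound the probability that the step size collapses to the scale at which $p_t$ may cease to be small.

\subsection{Stability under wrong rankings}

\begin{proposition}\label{prop:stable}
There are $\delta_1,c_0>0$ and $\theta_0\in(0,\kappa)$ such that the following holds for every objective function, with $\bar\rho_t=\sqrt{\sigma_0}\,e^{-c_0t}$. Let $T$ be a stopping time with $p_t\le\delta_1$ on $\{t<T\}$.
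\begin{enumerate}
\item[(i)] We have $\Prob(T<\infty,\ \rho_T>\bar\rho_T)\le CN_0^\kappa\sigma_0^{\theta_0/2}$.
\item[(ii)] If moreover $p_t\le(\varepsilon_tN_t)^{1/4}$ on $\{t<T\}$ for a deterministic sequence $\varepsilon_t\to0$, then $\Ecal$ holds almost surely on $\{T=\infty\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\alpha=\min(\alpha_0,1/8,\kappa/5)$ and $V_t=N_t^{2\alpha}$. For $\delta_1$ small, \eqref{eq:drift} holds on $\{t<T\}$ with $\beta=2\alpha$ and with $\beta=4\alpha$. In particular,
\begin{equation}\label{eq:V}
\E_t[V_{t+1}]\le(1-c_V)V_t+C_V\qquad\text{on }\{t<T\}
\end{equation}
for some constants $c_V,C_V>0$. By Proposition~\ref{prop:TAH}, the function $u=\sum_{k\ge0}P^k(\gamma+\CR)$ satisfies $\abs{u(z)}\le C(1+\abs z)^\alpha$ and $u-Pu=\gamma+\CR$. Set
\[
\xi_{t+1}=\log\Gamma(Y_{t+1})+\CR+u(z_{t+1})-u(z_t).
\]
Whichever ranking is used, $\abs{\xi_{t+1}}\le C\ell_{t+1}N_t^\alpha$. If the ranking by $q$ were used, $\xi_{t+1}$ would have conditional mean zero. The Cauchy--Schwarz inequality therefore gives
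\begin{equation}\label{eq:xi}
\abs{\E_t\xi_{t+1}}\le Cp_t^{1/2}N_t^\alpha,\qquad\E_t[\xi_{t+1}^2]\le CV_t .
\end{equation}

\emph{Proof of (i).} Let $a=\CR/C_V$ and $g(z)=u(z)+a(1+\abs z)^{2\alpha}+C_g$, with $C_g$ so large that $aV_t/2\le g(z_t)\le CV_t$. By \eqref{eq:V} and \eqref{eq:xi}, on $\{t<T\}$,
\[
\E_t\big[\log\Gamma(Y_{t+1})+g(z_{t+1})-g(z_t)\big]\le(C\delta_1^{1/2}-ac_V)V_t\le-\tfrac12ac_VV_t
\]
if $\delta_1$ is small. Writing $\Gamma$ for $\Gamma(Y_{t+1})$, we have for $\theta>0$
\[
\Gamma^\theta\big(1+\theta g(z_{t+1})\big)=1+\theta\big(\log\Gamma+g(z_{t+1})\big)+(\Gamma^\theta-1-\theta\log\Gamma)+\theta g(z_{t+1})(\Gamma^\theta-1).
\]
The last two terms are at most $C\theta^2\ell_{t+1}^2e^{\theta\ell_{t+1}}V_t$. For $\theta$ small, this gives, on $\{t<T\}$,
\[
\E_t\big[\Gamma^\theta(1+\theta g(z_{t+1}))\big]\le1+\theta g(z_t)-\big(\tfrac12ac_V\theta-C\theta^2\big)V_t .
\]
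We can thus fix $\theta_0\in(0,2\alpha]$ and then $c_0>0$ such that the process
\[
X_t=(e^{c_0t}\sigma_t)^{\theta_0}\big(1+\theta_0g(z_t)\big),
\]
stopped at $T$, is a nonnegative supermartingale. We have $X_0\le CN_0^\kappa\sigma_0^{\theta_0}$. Since $V_t\ge N_t^{\theta_0}$, we also have $X_t\ge c(e^{c_0t}\rho_t)^{\theta_0}$, so that $X_T\ge c\sigma_0^{\theta_0/2}$ on the event in (i). The maximal inequality proves (i).

\emph{Proof of (ii).} By \eqref{eq:drift} with $\beta=4\alpha$, the sequence $\E[V_t^2\ind_{\{t\le T\}}]$ is bounded. The martingale differences
\[
(V_{t+1}-\E_tV_{t+1})\ind_{\{t<T\}}\qquad\text{and}\qquad(\xi_{t+1}-\E_t\xi_{t+1})\ind_{\{t<T\}}
\]
are therefore bounded in $L^2$, and their Ces\`aro means tend to zero almost surely. Also $\sum_{t\ge1}t^{-2}V_t\ind_{\{t\le T\}}$ has finite expectation. The following statements hold almost surely on $\{T=\infty\}$.

First, $N_t^\alpha/t\to0$, so that $u(z_t)/t\to0$ and $\frac1t\log N_t\to0$. Next, summing \eqref{eq:V} shows that $\frac1t\sum_{k<t}V_k$ is bounded. Since $p_k^{1/2}\le p_k^{4\alpha}\le(\varepsilon_kN_k)^\alpha$, \eqref{eq:xi} gives $\abs{\E_k\xi_{k+1}}\le C\varepsilon_k^\alpha V_k$. Hence $\frac1t\sum_{k<t}\xi_{k+1}\to0$, which proves $\frac1t\log\sigma_t\to-\CR$.

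It remains to compare $\abs{m_t}$ with $\sigma_t$. We have $\abs{m_t}\le\sigma_tN_t$. In the other direction, $Y_{t+1}$ is one of $\lambda!$ vectors, each with law $\mathcal N(0,\abs w^2I_d)$ and independent of the past. Thus $\Prob(\abs{m_{t+1}}\le\sigma_t/t^2)\le Ct^{-2}$, and the Borel--Cantelli lemma gives $\frac1t\log\abs{m_t}\to-\CR$.
\end{proof}

\subsection{Probability of a collapse of the step size}

The next proposition supplies the exponent $\kappa$ in the upper bound.

\begin{proposition}\label{prop:barrier}
There is $\delta_0>0$ such that the following holds for every objective function. Let $(R_t)$ be a deterministic, positive and nondecreasing sequence. Let $T$ be a stopping time with $N_t\le R_t$ and $p_t\le\delta_0(N_t/R_t)^\eta$ on $\{t<T\}$. Then, for all $n\ge1$,
\[
\Prob(T\le n,\ N_T>R_T)\le CN_0^\kappa\sum_{t<n}R_t^{-\kappa}.
\]
\end{proposition}

\begin{proof}
We may assume $N_0\le R_0$. Let $a=b^{-\eta}/2$ and, for a constant $A>0$ to be chosen,
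\[
W_R(N)=(N/R)^\kappa\big(1-a(N/R)^\eta+AN^{-\eta}\big).
\]
Since $\eta<\kappa$, the function $x^\kappa-ax^{\kappa+\eta}$ is increasing on $[0,b]$, where it is at least $x^\kappa/2$. So, in the range $N\le bR$, the quantity $W_R(N)$ is nonincreasing in $R$ and at least $(N/R)^\kappa/2$.

Work on $\{t<T\}$ and let $x=N_t/R_t\le1$. The error in Lemma~\ref{lem:moment} for the exponents $\kappa$ and $\kappa\pm\eta$ is at most $C_1(\delta_0x^\eta+N_t^{-\eta})$ for a constant $C_1$. Choose
\[
\delta_0=ac_1/C_1,\qquad A=C_1/c_1,\qquad\bar N=(2A)^{1/\eta}.
\]
If $N_t\ge\bar N$, this error is at most $c_1$, and \eqref{eq:eta} gives
\[
\E_t[W_{R_t}(N_{t+1})]-W_{R_t}(N_t)\le x^\kappa\Big(C_1(\delta_0x^\eta+N_t^{-\eta})-ac_1x^\eta-Ac_1N_t^{-\eta}\Big)=0 .
\]
If $N_t<\bar N$, the left-hand side is at most $CR_t^{-\kappa}$, because $N_{t+1}\le b\bar N$. In both cases $N_{t+1}\le bR_t$, so that $0\le W_{R_{t+1}}(N_{t+1})\le W_{R_t}(N_{t+1})$. Summing over $t$,
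\[
\E\big[W_{R_{T\wedge n}}(N_{T\wedge n})\big]\le(1+A)(N_0/R_0)^\kappa+C\sum_{t<n}R_t^{-\kappa}.
\]
The variable on the left is nonnegative, and it is at least $1/2$ on the event to be bounded.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:test}(i), \ref{thm:const}(i) and~\ref{thm:grad}}

Let $\omega$ be any modulus, $f\in\Ccal_\omega$ and $\sigma_0\le1$. For a constant $\delta>0$, set
\[
R_t=\delta/\bar\omega(\bar\rho_t),\qquad T=\inf\{t\ge0:\rho_t>\bar\rho_t\text{ or }N_t>R_t\}.
\]
On $\{t<T\}$, Lemma~\ref{lem:class}(i) gives $p_t\le C(\delta N_t/R_t)^{1/4}$. We fix $\delta$ with $C\delta^{1/4}\le\min(\delta_0,\delta_1)$, so that Propositions~\ref{prop:stable} and~\ref{prop:barrier} both apply. Since $\sum_t\bar\rho_t^{\,\kappa}\le C\sigma_0^{\theta_0/2}$, they give, for all $n\ge1$,
\begin{equation}\label{eq:upper}
\Prob(\rho_t>\bar\rho_t\text{ for some }t\le n)\le\Prob(T\le n)\le CN_0^\kappa\Big(\sigma_0^{\theta_0/2}+\sum_{t<n}\omega\big(\sigma_0^{1/4}e^{-c_0t/2}\big)^\kappa\Big).
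\end{equation}
Let $\theta=\min(\theta_0/2,1/5)$. For a constant modulus, \eqref{eq:upper} proves Theorem~\ref{thm:const}(i).

\begin{proof}[Proof of Theorem~\ref{thm:test}(i)]
If $I_\omega(1)<\infty$, then $\omega(r)\to0$ as $r\to0$. Proposition~\ref{prop:stable}(ii), with $\varepsilon_t=C\bar\omega(\bar\rho_t)$, shows that $\Prob(\Ecal^c)\le\Prob(T<\infty)$. Up to enlarging $C$, we may assume $\sigma_0\le e^{-10c_0}$. By monotonicity of $\omega$, the sum in \eqref{eq:upper} is then at most
\[
\frac2{c_0}I_\omega\big(\sigma_0^{1/4}e^{c_0/2}\big)\le\frac2{c_0}I_\omega(\sigma_0^{\theta}).
\]
It remains to let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
After a dilation, Lemma~\ref{lem:class}(ii) applies with a modulus tending to $0$ at $0$. For $\sigma_0$ small, both parts of Proposition~\ref{prop:stable} then apply to $T=\inf\{t:\rho_t>\bar\rho_t\}$, and give
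\begin{equation}\label{eq:grad}
\Prob(\Ecal^c)\le CN_0^\kappa\sigma_0^{\theta_0/2}.
\end{equation}
Let $s\in(0,1)$ and $\tau=\inf\{t:N_t\le R_s\text{ or }\rho_t>2\rho_0\}$, with $R_s$ from Lemma~\ref{lem:recover}. If $\rho_0$ is small, then $p_t\le1/R_s$ on $\{t<\tau\}$. By that lemma, with probability at least $1-s$ we have $\rho_\tau\le2\rho_0$, and hence $N_\tau\le R_s$. Applying \eqref{eq:grad} from time $\tau$ yields $\Prob(\Ecal^c)\le s+CR_s^\kappa\rho_0^{\theta_0/2}$. Let $\rho_0\to0$ and then $s\to0$.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{Construction of the objective function}\label{sec:construction}

We fill dyadic shells with small wells, each of which is an exact translate of the model $q$. The local convergence of the algorithm on $q$ is then what makes the wells into traps.

Let $\omega$ be a modulus that is positive on $(0,1]$, and let $h=\min(1,\lambda_{\min}(H))$. For $j\ge0$, set
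\[
r_j=2^{-j},\qquad\omega_j=\omega(r_j/2),\qquad a_j=\frac{h\,\omega_jr_j}{32\norm H}\le\frac{r_j}{32},\qquad\mathsf S_j=\Big\{x:\frac58r_j\le\abs x\le\frac78r_j\Big\}.
\]
Let $\mathsf X_j$ be a maximal subset of $\mathsf S_j$ with mutual distances at least $4a_j$. It is finite, and every point of $\mathsf S_j$ is within $4a_j$ of it. Let $\psi\colon\R^d\to[0,1]$ be a $C^\infty$ function equal to $1$ on $B(0,1)$ and supported in the interior of $B(0,2)$. Define
\begin{equation}\label{eq:f}
f_\omega(y)=q(y)-2\sum_{j\ge0}\sum_{x\in\mathsf X_j}\psi\Big(\frac{y-x}{a_j}\Big)\,x^\top H(y-x).
\end{equation}
The terms of the sum have disjoint supports, and those of index $j$ are supported in $\{9r_j/16<\abs y<15r_j/16\}$. For every $j\ge0$, we therefore have
\begin{align}
f_\omega(y)&=q(x)+q(y-x)&&\text{if }x\in\mathsf X_j\text{ and }\abs{y-x}\le a_j,\label{eq:well}\\
f_\omega(y)&=q(y)&&\text{if }15r_j/16\le\abs y\le9r_j/8,\label{eq:gap}\\
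\abs{f_\omega(y)-q(y)}&\le4\norm Hr_ja_j=h\,\omega_jr_j^2/8&&\text{if }r_j/2\le\abs y\le r_j.\label{eq:size}
\end{align}
By \eqref{eq:size}, $\abs{f_\omega(y)-q(y)}\le\frac h2\omega(\abs y)\abs y^2$ on the unit ball, outside which $f_\omega=q$. So $f_\omega\in\Ccal_\omega$ and $f_\omega\ge q/2$. The function is $C^\infty$ outside $0$, and differentiating \eqref{eq:f} gives, for $0<\abs y\le1$,
\begin{equation}\label{eq:deriv}
\abs{\nabla f_\omega(y)}\le C\abs y,\qquad\norm{\nabla^2f_\omega(y)}\le C/\omega(\abs y/2).
\end{equation}
In particular, $f_\omega$ is $C^1$ on $\R^d$.

\subsection{Steering the algorithm}

Moves of the order of the step size can be forced at a bounded cost, regardless of the objective.

\begin{lemma}\label{lem:steer}
For all $K\ge1$ and $s\in(0,1)$, there are an integer $k\ge1$ and $p>0$ such that the following holds for every objective function. If $\abs{x-m_0}\le K\sigma_0$, then with probability at least $p$,
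\[
b^{-k}\sigma_0\le\sigma_k\le s\sigma_0\qquad\text{and}\qquad\abs{m_t-x}\le\sigma_k\quad\text{for }1\le t\le k .
\]
\end{lemma}

\begin{proof}
Let $y=(x-m_0)/(c_m\sigma_0)$, and let $M\ge1$ bound $\Gamma$ on $B(0,K/c_m+1)$. Choose $k$ with $Me^{-3(k-1)/(8d_\sigma)}\le s$, and then $\zeta\in(0,\abs w/2]$ with $kc_mM\zeta\le b^{-k}$. Consider the event that all the $U^i_1$ lie in $B(y,\zeta)$ and all the $U^i_t$ with $2\le t\le k$ lie in $B(0,\zeta)$. Its probability is bounded below uniformly in $\abs y\le K/c_m$.

Each $Y_t$ is a convex combination of the samples. On this event we thus have $\abs{Y_1-y}\le\zeta$ and $\Gamma(Y_1)\le M$, while $\abs{Y_t}\le\zeta$ and $\Gamma(Y_t)\le e^{-3/(8d_\sigma)}$ for $2\le t\le k$. Hence $\sigma_k\le s\sigma_0$, and $\abs{m_t-x}\le kc_mM\zeta\sigma_0\le b^{-k}\sigma_0\le\sigma_k$.
\end{proof}

\subsection{Collapse of the step size within a shell}

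From now on the algorithm runs on $f_\omega$. The next proposition is the counterpart of Proposition~\ref{prop:barrier}.

\begin{proposition}\label{prop:collapse}
There are $\bar n\ge16$ and $\delta_2>0$, independent of $\omega$ and $j$, with the following property. Suppose that $\sigma_0\le r_j/\bar n$ and $\big|\abs{m_0}-3r_j/4\big|\le r_j/16$. Then, with probability at least $c\,\omega_j^\kappa$, the step size reaches $(0,\omega_jr_j/\delta_2]$, and the mean stays in $\mathsf S_j$ up to and including the first time it does so.
\end{proposition}

\begin{proof}
Write $r=r_j$, $n_t=r/\sigma_t$ and $R=\delta_2/\omega_j$. We may assume $n_0<R$. Let
\[
\chi(m)=\Big(1-\frac8r\Big|\abs m-\frac{3r}4\Big|\Big)_+,\qquad G(n)=n^\kappa\big(1+(n/R)^\eta\big),\qquad Z_t=\chi(m_t)G(n_t)-An_t^{\kappa-\eta}.
\]
The cutoff $\chi$ vanishes outside $\mathsf S_j$ and is $8/r$-Lipschitz. We choose the constants in the order $(\delta_2,\underline n)$, $A$, $\bar n$, where $\underline n\ge8$ enters the stopping time
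\[
\tau=\inf\{t\ge0:\chi(m_t)=0\text{ or }n_t\le\underline n\text{ or }n_t\ge R\}.
\]
At each iteration, with a fixed positive probability, all samples fall in a ball on which $\Gamma>R$. Hence $\tau<\infty$ almost surely. Also $n_t\le bR$ for $t\le\tau$, so that $(Z_{t\wedge\tau})$ is bounded.

We show that this process is a submartingale. Work on $\{t<\tau\}$ and let $x=n_t/R<1$. The ball $B(m_t,r/8)$ lies in the annulus of \eqref{eq:size}, and $\rho_t\ge r/2$. The oscillation of $f_\omega-q$ on this ball is therefore at most $\omega_jr\rho_t=\delta_2x\,\sigma_t\rho_t$. Lemma~\ref{lem:rank} with $L=n_t/8$ gives $p_t\le C((\delta_2x)^{1/2}+1/n_t)$. As $N_t\ge n_t/2$, Lemma~\ref{lem:moment} yields a constant $C_2$ such that
\[
\big|\E_t[(n_{t+1}/n_t)^\beta]-\phi(\beta)\big|\le C_2\big(\delta_2^{1/2}x^\eta+n_t^{-\eta}\big)\qquad\text{for }\beta\in\{\kappa-\eta,\kappa,\kappa+\eta\}.
\]
Fix $\delta_2$ and $\underline n$ with $C_2(\delta_2^{1/2}+\underline n^{-\eta})\le c_1$. Then, by \eqref{eq:eta},
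\begin{align*}
\E_t[G(n_{t+1})]-G(n_t)&\ge n_t^\kappa\big(c_1x^\eta-C_2\delta_2^{1/2}x^\eta-C_2n_t^{-\eta}\big)\ge-C_2n_t^{\kappa-\eta},\\
\E_t[n_{t+1}^{\kappa-\eta}]-n_t^{\kappa-\eta}&\le-c_1n_t^{\kappa-\eta}.
\end{align*}
Moreover $G(n_{t+1})\le Cn_t^\kappa$ and $\abs{\chi(m_{t+1})-\chi(m_t)}\le8c_m\abs{Y_{t+1}}/n_t$, so that
\[
\E_t\big[\abs{\chi(m_{t+1})-\chi(m_t)}\,G(n_{t+1})\big]\le Cn_t^{\kappa-1}\le Cn_t^{\kappa-\eta}.
\]
Together these give $\E_t[Z_{t+1}]-Z_t\ge(Ac_1-C)n_t^{\kappa-\eta}$, which is nonnegative for $A$ large.

We also require $A\ge(1+b^\eta)\underline n^\eta$, and we set $\bar n=\max(16,(4A)^{1/\eta})$. Since $\chi(m_0)\ge1/2$ and $n_0\ge\bar n$, we have $Z_0\ge n_0^\kappa/4\ge1/4$. At time $\tau$, we have $Z_\tau\le0$ if $\chi(m_\tau)=0$ or $n_\tau\le\underline n$, and $Z_\tau\le CR^\kappa$ in all cases. By optional stopping,
\[
\frac14\le\E[Z_\tau]\le CR^\kappa\,\Prob\big(\chi(m_\tau)>0,\ n_\tau\ge R\big),
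\]
which is the claim.
\end{proof}

\subsection{Probability of being stopped by one shell}

\begin{proposition}\label{prop:shell}
For every $j\ge0$ and every initial condition with $\rho_0>r_j$,
\[
\Prob\big(\inf_t\rho_t\ge r_j/b\big)\ge c\,\omega_j^\kappa .
\]
\end{proposition}

\begin{proof}
Write $r=r_j$ and $\tau_1=\inf\{t:\rho_t\le r\}$. The event holds if $\tau_1=\infty$, so we condition on the past at time $\tau_1<\infty$. By \eqref{eq:b},
\begin{equation}\label{eq:entry}
r<\abs{m_{\tau_1}}+b\sigma_{\tau_1}\le b\rho_{\tau_1}.
\end{equation}
We describe four successive steps, along which $\abs{m_t}\ge r/2\ge r/b$ for all $t>\tau_1$. The third has conditional probability at least $c\,\omega_j^\kappa$, and the others at least $c$. The strong Markov property then gives the result.

\emph{Step 1: reaching a state with $\varepsilon r\le\sigma\le r$ and $\abs m\le2r$.} Here $\varepsilon\le1/(64b)$ is a small constant. If $\sigma_{\tau_1}\ge\varepsilon r$, there is nothing to do. Otherwise \eqref{eq:entry} gives $63r/64\le\abs{m_{\tau_1}}\le r$. Let $\tau_2$ be the first time $t\ge\tau_1$ at which $\sigma_t\ge\varepsilon r$ or $\abs{m_t-m_{\tau_1}}>r/64$. For $\tau_1\le t<\tau_2$, we have $f_\omega=q$ on $B(m_t,r/32)$ by \eqref{eq:gap}. Hence $p_t\le C\varepsilon$ by Lemma~\ref{lem:rank}, and also $N_t\ge1/(2\varepsilon)$. We fix $\varepsilon$ so small that Lemma~\ref{lem:recover} applies with $s=1/64$. With probability at least $63/64$, the mean then stays within $r/64$ of $m_{\tau_1}$ up to time $\tau_2$ included, and $\sigma_{\tau_2}\le r/64$. This forces $\sigma_{\tau_2}\ge\varepsilon r$.

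\emph{Step 2: moving to the middle of the shell.} Apply Lemma~\ref{lem:steer} with a target of norm $3r/4$, $K=3/\varepsilon$ and $s=1/\bar n$. With probability at least $c$, we reach a state that satisfies the hypotheses of Proposition~\ref{prop:collapse} and has $\sigma\ge cr$.

\emph{Step 3: collapsing the step size.} By Proposition~\ref{prop:collapse}, with probability at least $c\,\omega_j^\kappa$ we next reach a first state with $\sigma\le\omega_jr/\delta_2$, and its mean is in $\mathsf S_j$. If this takes at least one iteration, then $\sigma\ge\omega_jr/(b\delta_2)$ by \eqref{eq:b}. If not, $\sigma\ge cr\ge c\,\omega_jr$. In both cases $ca_j\le\sigma\le Ca_j$.

\emph{Step 4: capture by a well.} Some $x\in\mathsf X_j$ lies within $4a_j\le C\sigma$ of the mean. Given a constant $s_*\in(0,1)$, Lemma~\ref{lem:steer} brings us, with probability at least $c$, to a state with $\abs{m-x}\le\sigma\le s_*a_j$. By \eqref{eq:well}, the function $y\mapsto(f_\omega(x+a_jy)-q(x))/a_j^2$ equals $q$ on the unit ball. We apply \eqref{eq:upper} to it, with the zero modulus, $N_0\le2$ and $n\to\infty$. If $s_*$ is small enough, then with probability at least $1/2$ the mean remains in $B(x,a_j)$ forever.
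\end{proof}

\subsection{Proof of Theorems~\ref{thm:test}(ii) and~\ref{thm:const}(ii) and of Corollary~\ref{cor:peano}}

Fix an integer $k$ with $2^k>b^2$. Let $j_0$ be the least $j\ge0$ with $r_j<\rho_0$, and let $j_i=j_0+ik$. With $\rho_*=\min(\rho_0,1)/4$, we have $r_{j_0}/2\ge\rho_*$. Let $T_i=\inf\{t:\rho_t<r_{j_i}/b\}$. On $\{T_i<\infty\}$, \eqref{eq:b} gives $\rho_{T_i}\ge r_{j_i}/b^2>r_{j_{i+1}}$. Applying Proposition~\ref{prop:shell} at the times $0,T_0,T_1,\dots$, and then using the monotonicity of $\omega$, we obtain
\[
\Prob(T_i<\infty)\le\exp\Big(-c\sum_{l=0}^i\omega_{j_l}^\kappa\Big)\le\exp\Big(-\frac c{k\log2}\int_{r_{j_{i+1}}/2}^{r_{j_0}/2}\omega(s)^\kappa\,\frac{\dd s}s\Big).
\]
Let $0<r\le\rho_*/b$, and take the last index $i$ with $r_{j_i}\ge br$. This yields
\begin{equation}\label{eq:lower}
\Prob\big(\inf_t\rho_t<r\big)\le\exp\Big(-c\int_{br}^{\rho_*}\omega(s)^\kappa\,\frac{\dd s}s\Big).
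\end{equation}
For $\omega\equiv\varepsilon$, $\sigma_0\le1$ and $r=\sigma_0e^{-n}$ with $n\ge\log(4b)$, the integral is at least $\varepsilon^\kappa(n-\log(4b))$. Smaller values of $n$ are covered by enlarging $C$. This proves Theorem~\ref{thm:const}(ii).

\begin{proof}[Proof of Theorem~\ref{thm:test}(ii)]
The properties of $f_\omega$ were checked in Section~\ref{sec:construction}. Letting $r\to0$ in \eqref{eq:lower} gives $\Prob(\inf_t\rho_t=0)\le\exp(-cI_\omega(\rho_*))$. It remains to see that $m_t\to0$ implies $\inf_t\rho_t=0$. If it did not, we would have $\liminf_t\sigma_t>0$, and so $Y_{t+1}=(m_{t+1}-m_t)/(c_m\sigma_t)\to0$. Then $\sigma_{t+1}/\sigma_t\to\Gamma(0)<1$ and $\sigma_t\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:peano}]
Take $f=f_\omega$ with $\omega(r)=1/\log\log(e^e/r)$. This modulus tends to $0$ at $0$, and $I_\omega(1)=\infty$ for every $\kappa>0$. For each $\delta\in(0,1)$, \eqref{eq:deriv} gives $\norm{\nabla^2f(y)}\le C_\delta(1+\abs y^{-\delta})$ for $y\ne0$. Integrating along segments shows that $\nabla f$ is locally H\"older continuous of order $1-\delta$.
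\end{proof}

\section{Proof of Proposition~\ref{prop:kappa}}\label{sec:kappa}

Let $x=\kappa/(dd_\sigma)$. By \eqref{eq:phi}, equation \eqref{eq:kappa} reads
\begin{equation}\label{eq:root}
dx-(d-1)\log(1+x)=-2\log\E e^{-xS^2/2}.
\end{equation}
Sorting is $1$-Lipschitz for the Euclidean norm, so $S$ is a $1$-Lipschitz function of $\lambda$ independent standard normal variables. Gaussian concentration \cite[Theorem 5.5]{BLM13} gives $\E e^{s(S-\E S)}\le e^{s^2/2}$ for all $s\in\R$, and in particular $\operatorname{Var}S\le1$. Note that $\E S=-c_{\rm lin}/\abs w$.

For the lower bound, use $S^2\ge2aS-a^2$ with $a=\E S/(1+x)$ to get
\[
\E e^{-xS^2/2}\le\exp\Big(\frac{xa^2}2-xa\,\E S+\frac{x^2a^2}2\Big)=\exp\Big(-\frac{x(\E S)^2}{2(1+x)}\Big).
\]
Inserting this bound and $\log(1+x)\ge x/(1+x)$ into \eqref{eq:root} gives $dx\ge(\E S)^2-1$.

For the upper bound, shift each of the $\lambda$ normal variables by $s=c_{\rm lin}x/(1+x)$. This adds $s/\abs w$ to $S$, and the relative entropy of the shifted law is $\lambda s^2/2$. By Jensen's inequality under the shifted law, and since $\abs w^{-2}\le\lambda$,
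\[
-2\log\E e^{-xS^2/2}\le x\,\E\big[(S+s/\abs w)^2\big]+\lambda s^2\le x+\lambda\big(x(s-c_{\rm lin})^2+s^2\big)=x+\frac{\lambda c_{\rm lin}^2x}{1+x}.
\]
As $x-\log(1+x)\ge x^2/(2(1+x))$, equation \eqref{eq:root} gives $(d-1)x\le2\lambda c_{\rm lin}^2$. Since $d\le2(d-1)$, the upper bound follows. \qed

\end{document}
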